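# SATURATION COSTS TWO DIMENSIONS: ESTIMATING A SMOOTH INTENSITY FROM A MATÉRN TYPE III PATTERN

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Matérn Type III pattern records the arrivals that found room, but neither their times nor the arrivals that failed. This paper determines how accurately a spatially varying arrival intensity can be estimated from one such pattern. The pattern lies on a $d$-dimensional torus of side $L$, the hard-core distance is one, and the centered log-intensity has Hölder smoothness $\beta\ge1$ on the scale of the torus. At any fixed, known, finite intensity level the minimax $L^2$ error has the Poisson order $L^{-\beta d/(2\beta+d)}$. For the saturated pattern the same formula holds with $d$ replaced by $\max(d-2,0)$. Consistent estimation from a saturated pattern is therefore possible exactly when $d\ge3$. In the plane, two Lipschitz log-intensities with nonconstant difference give saturated laws that are mutually contiguous but do not merge.

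*Keywords:* Random sequential adsorption; jamming; minimax rate; contiguity; Mermin–Wagner argument.

*AMS Subject Classification:* Primary 62M30; Secondary 60G55, 62G05.

## 1. Introduction

Seedlings in a forest and particles on a surface settle only where earlier occupants have left room. An observer who comes later sees the survivors, and may wish to know where the attempts were most frequent. Matérn's Type III process [5] is the basic model for this situation. Points arrive in a Poisson stream, and each is kept unless it falls too close to one kept earlier.

Huber and Wolpert [3] made likelihood inference for this model practical, and proposed as an extension that the intensity be allowed to vary in space. Rao, Adams and Dunson [11] developed Bayesian algorithms for such inhomogeneous models. Neither paper asks how much of the intensity the data can reveal. The likelihood theory of van Lieshout [15] and of Penrose and Shcherbakov [8] concerns finitely many parameters and uses the order of arrival. I know of no earlier nonparametric rate for the model.

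Here the rate is found both at a fixed intensity level and at saturation, when no further point fits. The first rate is that of a Poisson process in dimension $d$. For $d\ge3$, the second is that of a Poisson process in dimension $d-2$. In the plane, a saturated pattern contains only a bounded amount of information about a smooth trend, however many points it has.

The cause is a symmetry. Multiplying the intensity by a constant only changes the speed of the clock, so it does not affect the saturated pattern. Because the times are hidden, each point can be given its own clock, and the symmetry then holds approximately for slowly varying multipliers. Only the gradient of the log-intensity remains visible. To prove that the gradient really is visible, we study the position of a point that fills a very small hole.

Section 2 states the results and describes the likelihood. Section 3 bounds the information from above, and Section 4 constructs a statistic that detects the gradient. Section 5 applies these tools to estimation and testing.

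## 2. The Inhomogeneous Matérn III Process

Let $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$, with $L$ an integer. Write $B(u,r)$ for an open ball and $B(u)=B(u,1)$. For a bounded measurable $F$ on $\mathbb T_L$, put $\mu_F(du)=e^{F(u)}du$.

The *primary* process $\eta$ is Poisson on $\mathbb T_L\times(0,\infty)$ with intensity $\mu_F(du)\,dt$. Following [3], call a primary point *seen* if no earlier seen point is at distance less than 1 from it. The data $X$ are the locations of the seen points with times at most $\lambda\in(0,\infty]$. A location outside all the balls $B(x)$, $x\in X$, is *free*.

For finite $\lambda$ this is the Matérn III process with primary intensity $\lambda e^F$. For $\lambda=\infty$ it is the jamming limit of random sequential adsorption [2, 7]. The free set then has volume zero almost surely, and the pattern is called *saturated*.

### 2.1. Main results

Take $F(u)=f(u/L)$, where $f$ is a function on $\mathbb T_1$, and write $\mathrm P_f$ or $\mathrm P_F$ for the law of $X$. For $\beta\ge1$ put $\ell=\lceil\beta\rceil-1$. Let $\mathcal F(\beta,M)$ consist of the functions $f$ with mean zero whose derivatives of order at most $\ell$ are bounded by $M$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $M$. The minimax error is

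$$\mathcal R(L,\lambda)=\inf_{\tilde f}\ \sup_{f\in\mathcal F(\beta,M)}\big(\mathrm E_f\|\tilde f(X)-f\|_2^2\big)^{1/2}.$$

**Theorem 2.1.** *Fix $d\ge1$, $\beta\ge1$, $M>0$ and $\lambda\in(0,\infty]$. As $L\to\infty$,*

$$\mathcal R(L,\lambda)\asymp L^{-\beta D/(2\beta+D)},\qquad 
D=\begin{cases}d,&\lambda<\infty,\\ \max(d-2,0),&\lambda=\infty.\end{cases}$$

Here $\asymp$ means that the ratio is bounded above and below by positive constants. The next result identifies the plane as the critical case.

**Theorem 2.2.** *Let $\lambda=\infty$, and let $f,g$ be Lipschitz functions on $\mathbb T_1$ with $f-g$ nonconstant. Let $\Delta_L$ be the total variation distance between $\mathrm P_f$ and $\mathrm P_g$. As $L\to\infty$:*

1. *if $d=1$, then $\Delta_L\to0$;*
2. *if $d=2$, the two sequences of laws are mutually contiguous, and $0<\liminf\Delta_L\le\limsup\Delta_L<1$;*
3. *if $d\ge3$, then $\Delta_L\to1$.*

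Throughout, $L$ is taken sufficiently large. Positive constants $c,C$ may depend on $d$, $\beta$, $M$ and a fixed finite $\lambda$, but not on $L$.

### 2.2. The likelihood function

For points $x_1,\dots,x_n$ with times $t_1,\dots,t_n\le\lambda$, set

$$\tau(u)=\min\big(\{\lambda\}\cup\{t_i:u\in B(x_i)\}\big).$$

Primary points at mutual distances at least 1 form the seen configuration exactly when no other primary point lies below the graph of $\tau$. On such configurations the marked process therefore has density

$$\exp\Big(\sum_iF(x_i)-\int\tau\,d\mu_F\Big)\tag{2.1}$$

with respect to $dx\,dt/n!$. For finite $\lambda$ this is [3, Theorem 2.1] with time rescaled. For $\lambda=\infty$ the same reasoning applies, and the density vanishes unless $x$ is saturated. The likelihood $p_F(x)$ is the integral of (2.1) over the times. We discard the null set on which two points are at distance exactly 1.

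Let $A_i=\{u\in B(x_i):\tau(u)=t_i\}$ be the region first covered by $x_i$, and put $V_i=t_i\,\mu_F(A_i)$.

**Lemma 2.1.** *For all integers $k\ge1$, $\mathrm E_F(V_i^k\mid X)\le k!$. If $\lambda=\infty$, then $\mathrm E_F(V_i\mid X)=1$.*

*Proof.* Condition also on the other times, and let $\tau_{-i}$ be computed without $x_i$. The density of $t_i$ on $(0,\lambda)$ is proportional to $e^{-U(t)}$, where

$$U(t)=\int_{B(x_i)}\min(t,\tau_{-i})\,d\mu_F.$$

The derivative $U'$ is nonincreasing, and $U'(t_i)=\mu_F(A_i)$. It is bounded away from zero, because a neighborhood of $x_i$ is covered by no other ball. Integration by parts gives

$$\int_0^\lambda (tU')^ke^{-U}dt\le\int_0^\lambda e^{-U}\,d\big(t^k(U')^{k-1}\big)\le k\int_0^\lambda(tU')^{k-1}e^{-U}dt.$$

Both steps are equalities when $k=1$ and $\lambda=\infty$. Induction completes the proof. ∎

For a bounded statistic $\psi(X)$ and a bounded function $H$, differentiating (2.1) gives

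$$\frac{d}{ds}\Big|_{s=0}\mathrm E_{F+sH}\psi=\mathrm E_F(\psi S_H^\circ),\qquad S^\circ_H=\sum_iH(x_i)-\int H\tau\,d\mu_F.\tag{2.2}$$

Differentiation is justified because $n$ is bounded and $\int\tau\,d\mu_F$ has a finite exponential moment. At saturation that integral equals $\sum_iV_i$, so the moment is supplied by Lemma 2.1.

At saturation Lemma 2.1 also allows $H(x_i)$ to be replaced by $H(x_i)V_i$ in (2.2). Thus $S_H^\circ$ may be replaced by

$$S_H=\sum_it_i\int_{A_i}\big(H(x_i)-H(u)\big)\,\mu_F(du),\tag{2.3}$$

which involves only local differences of $H$. Taking $\psi=1$ shows that both scores have mean zero.

## 3. Changing the Clocks

Put $\omega_H(x)=\sup_{u\in B(x)}|H(u)-H(x)|$. The next proof applies a slowly varying symmetry in two opposite directions, so that the first-order terms cancel. This device comes from Pfister's proof [9] of the Mermin–Wagner theorem [6].

**Theorem 3.1.** *Let $\lambda=\infty$. For all bounded $F,H$ and every saturated $x$ with mutual distances greater than 1,*

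$$p_F(x)^2\le e^{\mathcal D_H(x)}\,p_{F+H}(x)\,p_{F-H}(x),\qquad \mathcal D_H(x)=2\sum_i\big(\cosh\omega_H(x_i)-1\big).$$

*Proof.* In the integral defining $p_{F+H}(x)$, replace each $t_i$ by $e^{-H(x_i)}t_i$. The Jacobian cancels the factor $\prod_ie^{H(x_i)}$, leaving

$$p_{F+H}(x)=e^{\sum_iF(x_i)}\int\exp\Big(-\int\min_{i:\,u\in B(x_i)}t_ie^{H(u)-H(x_i)}\,\mu_F(du)\Big)dt.$$

On $A_i$, bound the minimum by its $i$th term. Divide by $p_F(x)$ and apply Jensen's inequality to get

$$\log\frac{p_{F+H}(x)}{p_F(x)}\ge-\mathrm E_F\Big(\sum_it_i\int_{A_i}\big(e^{H(u)-H(x_i)}-1\big)\mu_F(du)\Bigm|X=x\Big).$$

Add the same inequality for $-H$. The right-hand sides sum to at least

$$-2\sum_i(\cosh\omega_H(x_i)-1)\,\mathrm E_F(V_i\mid X=x),$$

which is $-\mathcal D_H(x)$ by Lemma 2.1. ∎

**Corollary 3.1.** *Let $\lambda=\infty$, and suppose $\mathcal D_H(x)\le b$ for every such $x$. Then the Kullback–Leibler divergence of $\mathrm P_F$ from $\mathrm P_{F+H}$ is at most $b$, and every event $E$ satisfies*

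$$\mathrm P_F(E)^2\le e^b\,\mathrm P_{F+H}(E).$$

*Proof.* Take logarithms in Theorem 3.1 and integrate against $\mathrm P_F$. This bounds the sum of two nonnegative divergences by $b$. For the second claim, take square roots, integrate over $E$, and use the Cauchy–Schwarz inequality. ∎

### 3.1. Before saturation

At finite $\lambda$ the symmetry is broken by the end of the time interval. The extra information is controlled by the number of late arrivals.

**Theorem 3.2.** *For $\lambda<\infty$, the Fisher information of $X$ in the family $\mathrm P_{F+sH}$ at $s=0$ is at most*

$$4\,\mathrm E_F\sum_i\omega_H(x_i)^2+8\,\mathrm E_F\sum_iH(x_i)^2\mathbf 1_{\{t_i>\lambda/2\}}.$$

*Proof.* Let $a(t)=\min(t,\lambda-t)$. Integration by parts as in Lemma 2.1 shows that $a'(t_i)-a(t_i)\mu_F(A_i)$ has conditional mean zero given $X$. Subtract these terms, with weights $H(x_i)$, from $S_H^\circ$. The score of $X$ is then $\mathrm E_F(J_1+J_2\mid X)$, where

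$$J_1=\sum_ia(t_i)\int_{A_i}\big(H(x_i)-H(u)\big)\mu_F(du),$$

$$J_2=2\sum_iH(x_i)\mathbf 1_{\{t_i>\lambda/2\}}-2\int H\,(\tau-\lambda/2)_+\,d\mu_F.$$

Seen points arrive at rate $\mu_F$ on the current free set $\Omega_t$. The compensator of $J_1$ therefore has rate

$$a(t)\iint_{\Omega_t\times\Omega_t}\mathbf 1_{\{|x-u|<1\}}\big(H(x)-H(u)\big)\,\mu_F(dx)\mu_F(du),$$

which vanishes by antisymmetry. The variable $J_2$ is already a compensated sum. Both are thus terminal values of martingales, and their second moments are the expected sums of their squared jumps. Hence

$$\mathrm EJ_1^2\le\mathrm E\sum_i\omega_H(x_i)^2V_i^2\le2\,\mathrm E\sum_i\omega_H(x_i)^2,\qquad \mathrm EJ_2^2=4\,\mathrm E\sum_iH(x_i)^2\mathbf 1_{\{t_i>\lambda/2\}}.$$

The information is at most $2\mathrm EJ_1^2+2\mathrm EJ_2^2$. ∎

## 4. Reading the Gradient from Small Holes

The bounds above would be consistent with the saturated pattern revealing even less than the gradient. This section rules that out for $d\ge2$.

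### 4.1. Localization

Let $\xi$ be the set of all seen points with their times. Let $\xi^W$ be the set obtained by using only the primary points located in $W$. Write $\Lambda(z,\rho)$ for the closed cube of half-side $\rho$ centered at $z$.

For constant intensity, exponential localization at saturation is due to Schreiber, Penrose and Yukich [12]. The following proof adapts their approach, with the chains of Penrose [7], to give a bound uniform in $F$.

**Lemma 4.1.** *Let $\|F\|_\infty\le M$ and $W=\Lambda(z,2\rho)$. Then $\xi$ and $\xi^W$ agree over $\Lambda(z,\rho)$ with probability at least $1-Ce^{-c\rho}$.*

*Proof.* We may assume $\rho$ is large. By independent thinning, construct $\eta^-\subset\eta\subset\eta^+$, where $\eta^\pm$ have constant rates $e^{\pm M}$. Tile the torus by unit cubes. For a tile $Q$, let $Q^+$ be the union of $Q$ and the tiles touching it.

Call a subset $\zeta$ of $\eta^+$ over $Q^+$ a *history* if its locations are at least 1 apart, and each point of $\eta^-$ over $Q$ either belongs to $\zeta$ or lies in the ball of an earlier point of $\zeta$. If $Q\subset W$, the parts of $\xi$ and $\xi^W$ over $Q^+$ are histories.

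Put $s_0=0$. Given $s_k$, consider the finitely many subsets of $\eta^+\cap(Q^+\times(0,s_k])$ whose balls leave a positive volume of $Q$ uncovered. Let $s_{k+1}$ be the first time by which $\eta^-$ has placed a point, after time $s_k$, in each of these uncovered regions. These stopping times are almost surely finite.

A history that leaves a positive volume of $Q$ uncovered at time $s_k$ gains a point by time $s_{k+1}$. Histories have at most $n_0(d)$ points. So every history covers $Q$, up to a null set, by time $T_Q=s_{n_0+1}$. The law of $T_Q$ depends only on $d$ and $M$.

Call $Q$ *bad* if $T_Q>T_0$. Tiles with disjoint sets $Q^+$ are bad independently. For a large constant $T_0$, counting self-avoiding paths shows that a given tile starts a path of $k$ touching bad tiles with probability at most $Ce^{-k}$. Almost surely, neither packing adds a point after time $T_0$ in a tile of $W$ that is not bad.

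A point over $W$ that is seen in exactly one of the two packings has an earlier such point at distance less than 1. Every disagreement can therefore be traced, with decreasing times, to the outside of $W$. The expected number of chains of $k$ primary points that start in $\Lambda(z,3\rho/2)$, take steps shorter than 1, and have decreasing times at most $T_0$, is at most $C\rho^d(CT_0)^k/k!$.

So, apart from probability $Ce^{-c\rho}$, the packings agree over $\Lambda(z,3\rho/2)$ up to time $T_0$. A later disagreement over $\Lambda(z,\rho)$ then requires a path of bad tiles from that cube to the boundary of $\Lambda(z,3\rho/2)$. This also has probability at most $Ce^{-c\rho}$. ∎

Packings built in disjoint regions are independent. The strong mixing coefficient $\alpha$ between the parts of $\xi$ over $\Lambda(z,5)$ and $\Lambda(w,5)$ is therefore at most $Ce^{-c|z-w|}$. For functions $Z,Z'$ of these two parts, Davydov's inequality [1] gives

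$$|\operatorname{Cov}(Z,Z')|\le12\,\alpha^{1-1/r-1/r'}\|Z\|_r\|Z'\|_{r'}\le Ce^{-c|z-w|}\|Z\|_r\|Z'\|_{r'}\tag{4.1}$$

whenever $1/r+1/r'<1$. The constants depend on $r$ and $r'$.

For the rest of Section 4, let $\lambda=\infty$ and $d\ge2$. Write $S_H=\sum_QS_H^Q$, grouping the terms of (2.3) by the tile containing $x_i$. The term $S_H^Q$ depends only on seen points within distance 2 of $Q$. By Lemma 2.1, for $r\ge1$,

$$\|S_H^Q\|_r\le Cr\,\operatorname*{ess\,sup}_{Q^+}|\nabla H|.\tag{4.2}$$

### 4.2. Cages

**Lemma 4.2.** *There is a finite set $Y\subset\{1\le|y|<7\}$ with mutual distances greater than 1 and the following properties. If $Y_0=Y\cap\{|y|=1\}$, then every unit vector $w$ has $w\cdot y>1/2$ for some $y\in Y_0$. Moreover, the balls $B(y)$, $y\in Y$, cover $B(0,7)\setminus\{0\}$.*

*Proof.* Among subsets of the annulus with mutual distances greater than 1, maximize first $\#Y_0$ and then $\#Y$.

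Suppose a unit vector $w$ is at distance at least 1 from $Y_0$. Move the points of $Y_0$ at distance exactly 1 slightly away from $w$ along the sphere, discard $Y\setminus Y_0$, and add $w$. This increases $\#Y_0$, a contradiction. So $w\cdot y>1/2$ for some $y\in Y_0$, and

$$|sw-y|^2<1-s+s^2\le1\qquad(0<s\le1).\tag{4.3}$$

Now suppose a point $u$ with $1<|u|<7$ is uncovered. Move the points at distance exactly 1 slightly away from $u$, keeping those of $Y_0$ on the sphere. This is possible because the only local maximum of $|y-u|$ on the sphere has value greater than 2. Adding $u$ then increases $\#Y$, again a contradiction. ∎

By compactness, fix $\gamma\in(0,1/10)$ with the following properties. Distances in $Y$ exceed $1+3\gamma$. After each point is moved by at most $\gamma$, the balls around $Y_0$ still cover $\{1/2\le|u|\le1+\gamma\}$, and those around $Y$ still cover $\{1/2\le|u|\le6\}$.

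Let $0<\delta<\gamma/6$.

**Definition 4.1.** The pattern has a *cage* at $z$, an event denoted $\mathcal C_z$, if

1. for each $y\in Y_0$ there is a seen point, called a *bar*, within distance $\delta/2$ of $z+(1+\delta)y$; and
2. the seen points $x$ with $1/2\le|x-z|\le5$ are at mutual distances greater than $1+\gamma$.

The *hole* $G$ is the part of $B(z,1+\gamma)$ not covered by the balls of the bars.

For $s\le1/2$, (4.3) gives $|sw-y|\le1-s/4$. Each bar is within $3\delta/2$ of its point $z+y$, and at least $1+\delta/2$ from $z$. Hence

$$B(z,\delta/2)\subset G\subset\overline{B(z,6\delta)}.\tag{4.4}$$

No seen point outside $G$ can cover any of $G$, and $G$ has diameter less than 1. So $G$ contains exactly one seen point $x_*$. Define the vector statistic

$$\psi_z=\mathbf 1_{\mathcal C_z}\,\big(x_*-\operatorname{centroid}(G)\big).$$

It depends only on $X\cap\Lambda(z,5)$, and $|\psi_z|\le12\delta$. By (2.2) and (2.3), the derivative of its mean in direction $H$ is

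$$R_z^F[H]=\mathrm E_F(\psi_zS_H)=\sum_Q\operatorname{Cov}_F(\psi_z,S_H^Q).\tag{4.5}$$

**Theorem 4.1.** *There are $\delta,c>0$, depending only on $d$, with the following property. If $k\in\mathbb Z^d$, $0<|k|\le L$, $\theta=2\pi k/L$ and $H(u)=\sin(\theta\cdot u)$, then $\theta\cdot R_0^0[H]\ge c|\theta|^2$.*

*Proof.* Here $F=0$ and $z=0$. Until the last step, constants do not depend on $\delta$. Put $K=d\cdot\#Y_0$.

*Cages occur.* Suppose that the primary points in $B(0,9)\times(0,1]$ consist of one within $\delta/2$ of $(1+\delta)y$ for each $y\in Y_0$, and one within $\gamma$ of each $y\in Y\setminus Y_0$. All of them are seen, and they cover the annulus in Definition 4.1. A cage results, so

$$\mathrm P(\mathcal C_0)\ge c\delta^K.\tag{4.6}$$

*The hole is usually filled last.* On $\mathcal C_0$, let $t_*$ be the time of $x_*$. Let $T$ be the largest time of any other seen point within distance 3 of the origin. Split $\mathcal C_0$ into $\mathcal E=\mathcal C_0\cap\{t_*\le T\}$ and $\mathcal L=\mathcal C_0\cap\{t_*>T\}$.

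For each point $x_j$ contributing to $T$, the half of $B(x_j,\gamma)$ facing away from $x_*$ is covered by $x_j$ alone. Hence $t_j\le CV_j$, and Lemma 2.1 gives $\mathrm P(\mathcal C_0,\,T>s)\le Ce^{-cs}$.

On $\mathcal E\cap\{T\le s\}$, each of $\#Y_0+1$ specified disjoint balls of radius at most $6\delta$ has received a primary point by time $s$. Take $s$ to be a large multiple of $\log(1/\delta)$. Since $d\ge2$,

$$\mathrm P(\mathcal E)\le Ce^{-cs}+(Cs\delta^d)^{\#Y_0+1}\le C\delta^{K+3/2}.$$

Put $r=(K+3/2)/(K+5/4)>1$. Then $\|\mathbf 1_{\mathcal E}\|_r\le C\delta^{K+5/4}$. Since $\mathrm ES_H=0$, (4.1) and (4.2) give

$$|\mathrm E(\psi_0\mathbf 1_{\mathcal E}S_H)|\le\sum_Q|\operatorname{Cov}(\psi_0\mathbf 1_{\mathcal E},S_H^Q)|\le C\delta^{K+9/4}|\theta|.\tag{4.7}$$

*A late point is uniform in its hole.* On $\mathcal L$, condition on $t_*$ and on all other seen points and times. Wherever $x_*$ lies in $G$, its ball contains $G$, and the rest of its ball has already been covered by the bars. So moving $x_*$ within $G$ changes neither $\tau$ nor any region $A_j$, and $A_*=G$. By (2.1), $x_*$ is conditionally uniform on $G$.

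Moreover, $S_H$ is $V_*H(x_*)$ plus a quantity that does not depend on $x_*$. Writing $\operatorname{Cov}_G$ for covariance when $u$ is uniform on $G$,

$$\theta\cdot\mathrm E(\psi_0\mathbf 1_{\mathcal L}S_H)=\mathrm E\big[\mathbf 1_{\mathcal L}V_*\operatorname{Cov}_G\big(\theta\cdot u,\ \sin(\theta\cdot u)\big)\big].$$

By (4.4) the covariance is at least $c\delta^2|\theta|^2-C\delta^4|\theta|^4$. Since $|\theta|\le2\pi$, this is at least $c\delta^2|\theta|^2$ for small $\delta$. Lemma 2.1, Hölder's inequality and (4.6) give, again for small $\delta$,

$$\mathrm E(\mathbf 1_{\mathcal L}V_*)=\mathrm P(\mathcal C_0)-\mathrm E(\mathbf 1_{\mathcal E}V_*)\ge c\delta^K.$$

Combining these bounds with (4.7),

$$\theta\cdot R_0^0[H]\ge\big(c\delta^{K+2}-C\delta^{K+9/4}\big)|\theta|^2.$$

Fix $\delta$ small enough that the bracket is positive. ∎

### 4.3. Linearizing the mean

Define $\Psi(y)=L\psi_{Ly}$ for $y\in\mathbb T_1$, and put $\mathcal Ah(y)=L\,R^0_{Ly}[h(\cdot/L)]$. By translation invariance, $\mathcal A$ is convolution with a finite vector-valued measure. It therefore acts on Fourier coefficients by $\widehat{\mathcal Ah}(k)=m(k)\hat h(k)$, with $m(k)\in\mathbb C^d$. Theorem 4.1 bounds the imaginary part of $m(k)$ from below, so

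$$|m(k)|\ge c|k|\qquad(0<|k|\le L).\tag{4.8}$$

Let $\rho=C_0\log L$, with $C_0$ a sufficiently large constant. Write $h^*(y)$ for the essential supremum of $|\nabla h|$ on $\Lambda(y,\rho/L)$.

**Lemma 4.3.** *If $g$ and $g+h$ have Lipschitz constants at most $M$, then for every $y$,*

$$\big|\mathrm E_{g+h}\Psi(y)-\mathrm E_g\Psi(y)-\mathcal Ah(y)\big|\le\varepsilon_L\,h^*(y)+CL^{-d},\qquad\varepsilon_L=\frac{C(\log L)^{2d+2}}{L}.$$

*Proof.* Put $z=Ly$, $H=h(\cdot/L)$ and $F=(g+sh)(\cdot/L)$ for $0\le s\le1$. It suffices to prove the same bound for $L|R_z^F[H]-R_z^0[H]|$ and integrate over $s$. Adding a constant to $F$ does not change the law of $X$, so assume $F(z)=0$. Then $|F|\le C$ everywhere, and $|F|\le C\rho/L$ on $W=\Lambda(z,2\rho)$.

By (4.1) and (4.2), tiles not contained in $\Lambda(z,\rho-2)$ contribute at most $CL^{-d-1}$ to (4.5), under either intensity.

For the other tiles, compare the laws of $\xi^W$ under $F$ and under $0$. Formula (2.1) and Lemma 2.1 also hold in $W$. The log-likelihood ratio is

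$$\sum_iF(x_i)-\int_W\tau\,(e^F-1)\,du,$$

and $\mathrm E_0\int_W\tau\,du=\mathrm E_0\#\xi^W\le C\rho^d$. The mean absolute value of this ratio's logarithm, which bounds the total variation distance, is thus at most $C\rho^{d+1}/L$. By Lemma 4.1, the two full packings can be coupled to agree over $\Lambda(z,\rho)$ outside an event of probability at most $C\rho^{d+1}/L$.

When they agree, the two values of $\psi_z$ coincide. The two values of $S_H^Q$ then differ only through the factor $e^F$ in (2.3), and hence by at most

$$C\,\frac{\rho}{L}\,\frac{h^*(y)}{L}\sum_{x_i\in Q}V_i.$$

On the exceptional event, use Hölder's inequality and (4.2) with $r=\log L$. Each covariance in (4.5) changes by at most $C(\log L)\rho^{d+1}L^{-2}h^*(y)$. Summing over at most $C\rho^d$ tiles proves the lemma. ∎

## 5. Applications

With $D$ as in Theorem 2.1, put $N=\lceil L^{D/(2\beta+D)}\rceil$. The claim of that theorem is $\mathcal R\asymp N^{-\beta}$. Note that $N\le L^{1-c}$ and $L^{-d}\le CN^{-\beta}$.

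### 5.1. Lower bounds for estimation

We use Assouad's lemma [14, Theorem 2.12] in the following form. Suppose laws are indexed by $\{0,1\}^J$, and laws whose indices differ in one coordinate are within $1/2$ in total variation. Then every estimator of the index has maximal expected Hamming error at least $J/4$.

*Proof of the lower bound in Theorem 2.1.* Fix a nonzero smooth function $\phi$ of mean zero, supported inside $(0,1)^d$. For $\sigma\in\{0,1\}^{N^d}$, let

$$f_\sigma(y)=\epsilon N^{-\beta}\sum_{j\in\{0,\dots,N-1\}^d}\sigma_j\,\phi(Ny-j).$$

For small $\epsilon$ these functions belong to $\mathcal F(\beta,M)$. Changing one coordinate changes $F$ by a function $H$ supported in a cube of side $L/N$, with

$$|H|\le C\epsilon N^{-\beta},\qquad |\nabla H|\le C\epsilon N^{1-\beta}/L.$$

Suppose $\lambda=\infty$. At most $C(L/N)^d$ seen points have $\omega_H\ne0$. By Corollary 3.1, the divergence between neighboring laws is at most

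$$C\epsilon^2L^{d-2}N^{-(2\beta+d-2)}\le C\epsilon^2.$$

Suppose $\lambda<\infty$. The divergence is at most that between the primary Poisson processes up to time $\lambda$. This is at most $C\int H^2\le C\epsilon^2L^dN^{-(2\beta+d)}\le C\epsilon^2$.

In both cases Pinsker's inequality makes Assouad's lemma applicable for small $\epsilon$. Given an estimator of $f$, estimate each $\sigma_j$ by choosing the nearer of the two candidates in $L^2$ on the $j$th cube. Every mistake contributes at least $cN^{-2\beta-d}$ to the squared error. Hence $\mathcal R^2\ge cN^{-2\beta}$. ∎

The saturated lower bound does not need exact saturation. Let $d\ge2$, keep the saturated value of $N$, and let $\lambda=\lambda_L$ be finite. Suppose that, uniformly over $\mathcal F(\beta,M)$, each unit cube receives on average at most $C(N/L)^2$ seen points during $(\lambda/2,\lambda]$. Theorem 3.2 then bounds the Fisher information along the segment between neighboring hypotheses by $C\epsilon^2$. Their total variation distance is at most $C\epsilon$, and the same proof applies.

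### 5.2. An estimator with the optimal rate

When $D=0$, the estimator $\tilde f=0$ attains the rate. Assume $D\ge1$.

Let $\Pi$ be the projection onto the frequencies $0<|k|\le N$. Let $\mathcal S$ be the set of real functions $g=\Pi g$ with Lipschitz constant at most a large constant $M'$. Section 4 will be applied with $M$ enlarged accordingly.

Two standard facts about smooth Fourier cutoffs are needed. First, a cutoff supported in $|k|\le N$ and equal to one on $|k|\le N/2$ turns each $f\in\mathcal F(\beta,M)$ into some $f_N\in\mathcal S$ with

$$\|f-f_N\|_\infty\le CN^{-\beta},\qquad\|\nabla(f-f_N)\|_\infty\le CN^{1-\beta}.\tag{5.1}$$

Second, if $h=\Pi h$, then $h=h*\chi$, where $\chi$ is the kernel of a smooth cutoff at scale $N$ that equals one on $|k|\le N$. Thus $h^*\le|h|*\chi^*$. Since $\rho/L\le1/N$, we have $\|\chi^*\|_1\le CN$, and so

$$\|h^*\|_2\le CN\|h\|_2.\tag{5.2}$$

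---

**Algorithm 5.1** `Match_moments`

*Input:* pattern $X$, level $\lambda$, cutoff $N$

*Output:* estimate $\tilde f$

1. If $\lambda=\infty$, set $\Theta_k=\overline{m(k)}\cdot\hat\Psi(k)/|m(k)|^2$ and $\Theta(y)=\sum_{0<|k|\le N}\Theta_ke^{2\pi ik\cdot y}$.
2. If $\lambda<\infty$, set $\Theta=\Pi I$, where $I(y)=\mathbf 1_{\{Ly\text{ is free}\}}$.
3. Return a minimizer $\tilde f$ of $\|\Theta-\mathrm E_g\Theta\|_2$ over $g\in\mathcal S$.

---

A measurable minimizer exists because $\mathcal S$ is compact and the objective is continuous.

*Proof of the upper bound in Theorem 2.1.* It suffices to prove, for $f\in\mathcal F(\beta,M)$ and $g,g+h\in\mathcal S$, that

$$\mathrm E_f\|\Theta-\mathrm E_f\Theta\|_2^2\le CN^{-2\beta},\tag{5.3}$$

$$\|\mathrm E_f\Theta-\mathrm E_{f_N}\Theta\|_2\le CN^{-\beta},\tag{5.4}$$

$$\|h\|_2\le C\|\mathrm E_{g+h}\Theta-\mathrm E_g\Theta\|_2+CN^{-\beta}.\tag{5.5}$$

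Indeed, (5.5) and the minimizing property give

$$\|\tilde f-f_N\|_2\le C\|\Theta-\mathrm E_{f_N}\Theta\|_2+CN^{-\beta}.$$

The result then follows from (5.3), (5.4) and (5.1).

**Case I: $\lambda=\infty$ and $d\ge3$.** Integrating (4.1) gives $\operatorname{Var}\hat\Psi(k)\le CL^{2-d}$. By (4.8),

$$\operatorname{Var}\Theta_k\le CL^{2-d}|k|^{-2}.\tag{5.6}$$

The sum over $0<|k|\le N$ is at most $C(N/L)^{d-2}\le CN^{-2\beta}$, which proves (5.3).

The linear map taking $\Psi$ to $\Theta$ is bounded on $L^2$, uniformly in $L$, and takes $\mathcal Ah$ to $\Pi h$. Whenever Lemma 4.3 applies, it therefore gives

$$\|\mathrm E_{g+h}\Theta-\mathrm E_g\Theta-\Pi h\|_2\le C\varepsilon_L\|h^*\|_2+CL^{-d}.$$

Now $N\varepsilon_L\to0$. Taking $g=f_N$ and $h=f-f_N$, and using (5.1), proves (5.4). If instead $h=\Pi h$, then (5.2) bounds the right side by $\frac12\|h\|_2+CL^{-d}$. This proves (5.5).

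**Case II: $\lambda<\infty$.** By (4.1), each Fourier coefficient of $I$ has variance at most $CL^{-d}$. This proves (5.3).

Split the score $S_H^\circ$ of (2.2) over tiles. The term for $Q$ is local and bounded by $C\sup_Q|H|$. By (4.1), the derivative of $\mathrm P_F(z\text{ is free})$ in direction $H$ is at most $C\|H\|_\infty$ in absolute value. With (5.1), this proves (5.4).

Adding a constant to $F$ is equivalent to rescaling $\lambda$. The derivative in direction $H=1$ is therefore

$$\lambda\frac{\partial}{\partial\lambda}\mathrm P_F(z\in\Omega_\lambda)=-\lambda\,\mathrm E_F\big[\mathbf 1_{\{z\in\Omega_\lambda\}}\,\mu_F(\Omega_\lambda\cap B(z))\big]\le-c.$$

The last step holds because, with probability bounded below, no primary point falls in $B(z,2)$ by time $\lambda$.

For general $H=h(\cdot/L)$, write $H=H(z)+(H-H(z))$ and apply (4.1) to the second part. Integrating from $g$ to $g+h$ gives

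$$\mathrm E_{g+h}I(y)-\mathrm E_gI(y)=-b(y)h(y)+e(y),\qquad b(y)\ge c,\quad|e(y)|\le Ch^*(y)/L+CL^{-d}.$$

Take the inner product with $h=\Pi h$. Then (5.2) and $N/L\to0$ yield (5.5). ∎

### 5.3. Testing between two trends

*Proof of Theorem 2.2.* Put $H=(g-f)(\cdot/L)$. There are at most $CL^d$ seen points, and $\omega_H\le C/L$. So $\mathcal D_H\le CL^{d-2}$.

For $d=1$, Corollary 3.1 and Pinsker's inequality give $\Delta_L\to0$.

For $d=2$, the corollary gives $\mathrm P_f(E)^2\le C\,\mathrm P_g(E)$ for all events $E$, and likewise with $f$ and $g$ exchanged. This implies mutual contiguity and $\limsup\Delta_L<1$.

For $d\ge2$, choose $k\ne0$ with $\hat f(k)\ne\hat g(k)$. Define $\Theta_k$ as in Algorithm 5.1, and put $Z=\Theta_k-\mathrm E_g\Theta_k$. By Lemma 4.3,

$$\mathrm E_gZ=0,\qquad\mathrm E_fZ\to\hat f(k)-\hat g(k)\ne0.$$

The bound (5.6) holds for every $d\ge2$, so both variances are at most $CL^{2-d}$. For $d\ge3$, Chebyshev's inequality gives $\Delta_L\to1$. For $d=2$, the Cauchy–Schwarz inequality gives

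$$|\mathrm E_fZ-\mathrm E_gZ|^2\le2\Delta_L\big(\mathrm E_f|Z|^2+\mathrm E_g|Z|^2\big)\le C\Delta_L,$$

so $\liminf\Delta_L>0$. ∎

The planar information bound is explicit. Disks of radius $1/2$ around the seen points are disjoint, so there are at most $4L^2/\pi$ of them. Corollary 3.1 then gives

$$\limsup_{L\to\infty}\mathrm{KL}(\mathrm P_f\,\|\,\mathrm P_g)\le\frac4\pi\,\|\nabla(f-g)\|_\infty^2.$$

In particular, suppose the log-intensity is a linear combination of finitely many fixed Lipschitz basis functions. By contiguity, no procedure estimates even one of the coefficients consistently from a saturated planar pattern.

## 6. Discussion

At a fixed finite intensity level, Matérn III thinning changes the minimax error by at most a constant factor. The inhomogeneous models proposed in [3] can then be estimated at the Poisson rate. This conclusion is not uniform in the level. At saturation the effective dimension drops by two, and in the plane only a bounded amount of information remains. The arguments of Section 3 do not use periodicity, so the impossibility results also hold in a square window with free boundary.

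Several questions are not settled here.

- **Intermediate levels.** Theorem 3.2 gives lower bounds on the error when $\lambda$ grows with $L$, but no matching estimator has been constructed. Feder's law [2], explained through small holes by Pomeau [10] and Swendsen [13], predicts a density of late arrivals of order $\lambda^{-1/d}$. This suggests that planar consistency is lost when $\lambda$ reaches order $L^4$.
- **The planar limit experiment.** The results suggest that a saturated planar pattern is asymptotically equivalent to observing $f$ plus a multiple of the Gaussian free field. Proving this would require a central limit theorem for $S_H$ conditional on the pattern.
- **Rough intensities.** For $\beta<1$ the linearization in Lemma 4.3 is no longer available, and the optimal saturated rate is not determined here.
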